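\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,array}
\def\RR{\mathbb R}
\def\HH{\mathcal H}
\def\NN{\mathcal N}
\def\DD{\mathcal D}
\def\EE{\mathbb E}
\def\zz{\mathbf z}
\def\Tr{\operatorname{Tr}}
\newcommand{\la}{\lambda}
\newcommand{\ep}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\allowdisplaybreaks
\begin{document}
\title{Sharp lower rates for the aggregation of Nystr\"om approximants\\ based on the linear functional strategy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine the error of the linear functional strategy when it combines multi-penalty Nystr\"om approximants of different subsampling sizes. The aggregated solution has been stated to match the best linear combination up to $O(m^{-1/2})$, where $m$ is the number of labels. We show that this is false. Once the second largest subsampling size $s$ exceeds the effective dimension by a logarithmic factor, the error is at least of order $\sqrt{s/m}$, even though the approximants are minimax optimal. The bound holds for every target function under the general source condition, for a class of kernels containing the Sobolev kernels, and for any number of approximants whose two largest sizes are separated by a constant factor. For two well separated approximants we find the exact asymptotic error, with any amount of unlabeled data, and we show that the aggregated solution can be inconsistent. Finally, for the Brownian kernel we evaluate the squared error as $\frac5{12}\sigma^2s/m$ to first order.
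\end{abstract}
{\bf Keywords:} Nystr\"om type subsampling; Linear functional strategy; Multi-penalty regularization; Aggregation; Lower rates.\\
{\bf Mathematics Subject Classification 2020:} 68T05, 68Q32, 62G08.

\section{Introduction}
Nystr\"om type subsampling is a technique which lowers the cost of kernel methods by restricting the solution to the span of $s$ kernel sections \cite{Williams}. It retains the minimax rates of Tikhonov regularization \cite{Caponnetto} when $s$ is large enough \cite{Rudi}. The required size depends on unknown properties of the distribution. Kriukova et al.\ \cite{Kriukova} therefore proposed to compute approximants of several sizes and to combine them by the linear functional strategy (LFS) \cite{JChen}, which estimates the best linear combination from the training sample. Rastogi and Sampath \cite{RS} carried both the optimal rates and the aggregation over to multi-penalty schemes such as manifold regularization \cite{Belkin}. For approximants $f^{s_1},\dots,f^{s_l}$ built from $m$ labels, their Theorem 4.1 states that with confidence $1-\eta$ the aggregated solution $f_\zz$ satisfies
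\begin{equation}\label{claim}
\|f_\zz-f_\HH\|_\rho=\min_{c\in\RR^l}\Big\|\sum_{i=1}^lc_if^{s_i}-f_\HH\Big\|_\rho+O\Big(m^{-1/2}\log\frac4\eta\Big).
\end{equation}
They conclude that the cost of aggregation is negligible next to the minimax rate. It would then suffice that one of the sizes is large enough.

A remainder of this order is attainable for a fixed number of candidates which are independent of the sample \cite{Tsybakov}. Related bounds for LFS with given models appear in \cite{Dinu,Gizewski}, with constants that involve the inverse of the Gram matrix. For affine estimators computed from the same sample in fixed design, optimal remainders are obtained by criteria that are corrected for degrees of freedom \cite{Bellec,Peng}. It has been known since Breiman \cite{Breiman} that uncorrected weights may overfit. The standard example is that of nested least squares estimators, where the largest model receives all the weight (see \cite{XChen}). In that example the result is still one of the candidates, so it would do no harm if every candidate were optimal. We know of no earlier lower bound for LFS applied to optimally regularized approximants.

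In this work, we show that LFS undoes the regularization. The difference of two accurate Nystr\"om approximants is very small and consists almost entirely of noise which the smaller subsample cannot resolve. LFS multiplies this difference by a diverging weight. For two well separated sizes $s_1\ll s_2$, both above the effective dimension, we prove that
$$\|f_\zz-f_\HH\|_\rho^2=(1+o_P(1))\,\frac{\sigma^2}m\,\frac{(\Tr T_{s_1})^2}{\Tr T_{s_1}^2},$$
where $\sigma^2$ is the noise variance and $T_{s}$ is the part of the integral operator missed by a subsample of size $s$. The right side is of order $s_1/m$. It does not depend on the target function, the regularization parameters, the larger size or the number of unlabeled points. Thus the remainder in (\ref{claim}) is too small by the factor $\sqrt{s_1}$, and no constant in front of the minimum repairs the statement. We also prove that adding further approximants does not remove the loss. The rates of the individual approximants in \cite{RS} are not affected.

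Section 2 contains the framework and a comparison with earlier results. In Section 3, we estimate the operator $T_s$ and the difference of two approximants. In Section 4, we derive the exact error and the lower rates of the aggregated solution. In the last section, we compute the constants for the Brownian kernel.

\section{Aggregation via the linear functional strategy}
We consider scalar outputs. Let $\HH$ be a separable reproducing kernel Hilbert space on $X$ with measurable kernel $K$, let $K_x=K(\cdot,x)$, and let $\kappa^2=\sup_xK(x,x)<\infty$. Norms and inner products of functions without a subscript are those of $\HH$. We are given independent inputs $x_1,\dots,x_n$ with law $\rho_X$. The first $m\le n$ of them carry labels $y_i=f_\HH(x_i)+\ep_i$, the labeled pairs being i.i.d.\ and independent of the remaining inputs. Put
$$L=\int K_x\otimes K_x\,d\rho_X(x),\qquad L_k=\frac1k\sum_{i=1}^kK_{x_i}\otimes K_{x_i},\qquad \xi=\frac1m\sum_{i=1}^m\ep_iK_{x_i}.$$
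Then $\ip gh_\rho=\ip{Lg}h$ is the inner product of $L^2(\rho_X)$, and $\ip gh_k=\ip{L_kg}h=\frac1k\sum_{i\le k}g(x_i)h(x_i)$ is its empirical version. We take $L$ to be injective, with eigenvalues $t_1\ge t_2\ge\cdots$. All integrals over $X$ are with respect to $\rho_X$.

As in \cite{RS}, let $\HH^s=\operatorname{span}\{K_{x_1},\dots,K_{x_s}\}$. The Nystr\"om approximant of size $s\le m$ is
\begin{equation}\label{scheme}
f^s=\mathop{\arg\min}_{h\in\HH^s}\Big\{\frac1m\sum_{i=1}^m(h(x_i)-y_i)^2+\la_0\|h\|^2+\ip{Bh}h\Big\},\qquad B=\sum_{j=1}^p\la_jB_j^*B_j,
\end{equation}
where $0<\la_0\le\kappa^2$ is nonrandom.

\begin{definition}{\bf (Aggregated solution)}
For nonrandom sizes $s_1<\dots<s_l\le m$ let $\bar H=(\ip{f^{s_i}}{f^{s_j}}_n)_{i,j=1}^l$ and $\bar h=(\frac1m\sum_{r\le m}y_rf^{s_i}(x_r))_{i=1}^l$. The aggregated solution is $f_\zz=\sum_i\bar c_if^{s_i}$, where $\bar H\bar c=\bar h$.
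\end{definition}
This is the estimator of \cite[Section 4]{RS}. The system is always solvable, and if $\bar H$ is singular our results hold for any solution. With $V=\operatorname{span}\{f^{s_1},\dots,f^{s_l}\}$, the system reads
\begin{equation}\label{normal}
\ip{f_\zz-f_\HH}h_n=\ell(h)\quad\text{for all }h\in V,\qquad \ell(h):=\ip{\xi+\chi}h,\quad \chi:=(L_m-L_n)f_\HH.
\end{equation}

The distribution is fixed, while $n$, $l$, the sizes and the parameters may depend on $m$. The following four assumptions are in force throughout.

\begin{assumption}{\bf (Noise)}
$\EE[\ep_i|x_i]=0$, $\EE[\ep_i^2|x_i]=\sigma^2>0$, and $\EE[\ep_i^4|x_i]$ is bounded.
\end{assumption}

\begin{assumption}{\bf (Source condition)}
$f_\HH=\phi(L)g_0$ with $g_0\in\HH$, where $\phi\ge0$, $\phi(0)=0$, and $\phi^2$ is nondecreasing and concave on $[0,\kappa^2]$.
\end{assumption}

Let $\NN(t)=\Tr(L(L+t)^{-1})$ be the effective dimension and $\NN_\infty(t)=\sup_x\ip{K_x}{(L+t)^{-1}K_x}\ge\NN(t)$.

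\begin{assumption}{\bf (Polynomial decay)}\label{decay}
There are $b>1$, $\alpha>0$ and $D\ge1$ such that $t_j\ge\alpha j^{-b}$ for all $j$, and $\NN_\infty(t)\le Dt^{-1/b}$ for all $t>0$.
\end{assumption}
This describes the case most favorable to uniform subsampling. It holds if $t_j\asymp j^{-b}$ and the $L^2$-normalized eigenfunctions are uniformly bounded. It also holds for the Sobolev space of order $bd/2$ on $[0,1]^d$ when $\rho_X$ has a density bounded above and below. There the bound on $\NN_\infty$ follows from the Gagliardo--Nirenberg inequality $\|h\|_\infty\le C\|h\|_\rho^{1-1/b}\|h\|^{1/b}$.

\begin{assumption}{\bf (Manifold type penalties)}
The operator $B$ may depend on the inputs but not on the labels, and $0\le B\le\mu L_n$ for a nonrandom $\mu\ge0$.
\end{assumption}
The graph Laplacian penalty $\frac{\la_1}{2n^2}\sum_{i,j}W_{ij}(h(x_i)-h(x_j))^2$ with $0\le W_{ij}\le1$ satisfies this with $\mu=\la_1$. Single-penalty regularization is the case $\mu=0$.

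The accuracy of the approximants is measured by
$$\omega=\sqrt{\la_0}\,\phi(\la_0)+\big(m\la_0^{1/b}\big)^{-1/2}+\mu .$$
For $\phi(t)=t^r$, the parameter choice of \cite{RS} is $\la_0=m^{-b/(2br+b+1)}$ and $\la_1=\la_0^{3/2}\phi(\la_0)$. With the graph Laplacian penalty, $\omega$ then has the order $m^{-(2br+b)/(4br+2b+2)}$ of the minimax rate, and $m\omega^2\asymp\NN(\la_0)$. We do not require this choice. We study sizes $s\le m$ such that
\begin{equation}\label{large}
s\to\infty\qquad\text{and}\qquad \frac{m\omega^2(\log s)^{2b}}s\to0 .
\end{equation}
Under the above choice, this says that $s$ exceeds the effective dimension by a power of a logarithm.

\begin{definition}{\bf (Residual operator)}
Let $P_k$ be the orthogonal projection onto $\HH^k$ and $Q_k=I-P_k$. The residual operator and its effective rank are
$$T_k=Q_kLQ_k,\qquad \DD_k=\frac{(\Tr T_k)^2}{\Tr T_k^2}.$$
We also write $R_k(x,t)=\ip{Q_kK_x}{K_t}$ and $\Lambda_k(x)=\int R_k(x,t)^2d\rho_X(t)=\ip{T_kK_x}{K_x}$.
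\end{definition}
Note that $R_k(x_i,\cdot)=0$ for $i\le k$, that $\int R_k(x,x)=\Tr T_k$, and that $\int\Lambda_k=\Tr T_k^2$.

Limits are taken along any sequence of sample sizes $m\to\infty$. We write $Z\gtrsim_Pa$ if for every $\eta>0$ there is $c>0$ with $\liminf\operatorname{Prob}\{Z\ge ca\}\ge1-\eta$. We write $Z\asymp_Pa$ if in addition $Z=O_P(a)$, and $Z\sim Z'$ if $Z/Z'\to1$ in probability. We use repeatedly that a nonnegative variable is $O_P(a)$ whenever one of its conditional expectations is. The constants $c,C>0$ do not depend on $m$ or on the sizes.

\begin{table}[h!]
\begin{center}\small
\begin{tabular}{|m{2.3cm}|m{3.1cm}|m{1.9cm}|m{3.7cm}|}
\hline
&Candidates&Weights&Statement\\ \hline
Tsybakov \cite{Tsybakov}&Independent of the sample&Projection estimator&Optimal excess squared error $l/m$\\ \hline
Peng \cite{Peng}&Affine, same sample, fixed design&Truncated Mallows $C_p$&Optimal remainder under a stable rank condition\\ \hline
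Dinu et al.\ \cite{Dinu}, Gizewski et al.\ \cite{Gizewski}&Given models with bounded inverse Gram matrix&LFS&Twice the best squared error plus $O(1/m)$\\ \hline
Rastogi and Sampath \cite{RS}&Nystr\"om approximants, same sample&LFS&Asserted remainder $O(m^{-1/2})$\\ \hline
This paper&Nystr\"om approximants, same sample&LFS&Remainder $\gtrsim_P\sqrt{s_{l-1}/m}$, exact constant for $l=2$\\ \hline
\end{tabular}
\end{center}
\caption{Results on linear aggregation}\label{table}
\end{table}

Table \ref{table} compares our results with the closest earlier ones. They do not conflict with the first three rows. In particular, the perturbation argument of \cite{Dinu,Gizewski} needs a bound on the inverse Gram matrix. No such bound is available for consistent approximants, since they all converge to the same function.

\section{Convergence issues for differences of approximants}
In this section, we identify the leading term of the difference of two approximants. We first need estimates of $T_k$ that are free of logarithmic factors. We obtain them from the following variant of the intrinsic dimension argument of Minsker \cite{Minsker} and Tropp \cite[Chapter 7]{Tropp}.

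\begin{proposition}\label{count}
Let $t>0$, $\nu=Dt^{-1/b}$ and $a=k/(16\nu)$. Let $J_k(t)$ be the number of eigenvalues of $Z=(L+t)^{-1/2}(L-L_k)(L+t)^{-1/2}$ outside $[-\frac12,\frac12]$. Then $\EE J_k(t)\le2\nu/(e^a-1)$.
\end{proposition}
\begin{proof}
Put $M=L(L+t)^{-1}$ and $\psi_i=(L+t)^{-1/2}K_{x_i}$. Then $kZ=\sum_{i\le k}X_i$, where the operators $X_i=M-\psi_i\otimes\psi_i$ are independent and centered, with $\|X_i\|\le\nu$ and $\EE X_i^2\le\nu M$. Also $0\le M\le I$ and $\Tr M\le\nu$. These properties persist under compression to the span of the first $d$ eigenvectors of $L$. By the min-max principle, the count for the compression increases to $J_k(t)$ as $d\to\infty$. So we may assume finite dimension.

For independent symmetric matrices, $\EE\Tr\exp(\theta\sum X_i)\le\Tr\exp(\sum\log\EE e^{\theta X_i})$ \cite[Lemma 3.5.1]{Tropp}. Take $\theta=\pm1/(4\nu)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\log\EE e^{\theta X_i}\le\theta^2\nu M$. Hence
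$$(\cosh2a-1)\,\EE J_k(t)\le\EE\Tr(\cosh(\theta kZ)-I)\le\Tr(e^{aM}-I)\le\nu(e^a-1).$$
The claim follows from $\cosh2a-1\ge(e^a-1)^2/2$.
\end{proof}

\begin{proposition}\label{moments}
For $k\ge1$ and $q\in\{1,2,3,4\}$ we have $\Tr T_k^q\ge ck^{1-qb}$ and $\EE\Tr T_k^q\le Ck^{1-qb}$. In particular $\DD_k\asymp_Pk$. Moreover,
\begin{equation}\label{diag}
\begin{aligned}
\int R_k(x,x)^2&\le Dk\,(\Tr T_k^2+k^{-b}\Tr T_k)=O_P(k^{2-2b}),\\
\int\Lambda_k^2&\le Dk\,(\Tr T_k^4+k^{-b}\Tr T_k^3)=O_P(k^{2-4b}).
\end{aligned}
\end{equation}
\end{proposition}
\begin{proof}
The nonzero eigenvalues of $T_k$ are those of $L-L^{1/2}P_kL^{1/2}$. So the $j$-th one lies in $[t_{j+k},t_j]$ and is nonincreasing in $k$. This gives the lower bound.

Let $h\ne0$ lie in the span of the eigenvectors of $T_k$ with eigenvalue above $t$. Then $L_kh=0$, so $\ip{(L-L_k)h}h=\ip{Lh}h>\frac12\ip{(L+t)h}h$. The number of these eigenvalues is therefore at most $J_k(t)$. It is also at most $\#\{j:t_j>t\}\le2\NN(t)\le2\nu$. By Proposition \ref{count} its expectation is at most $2\nu\min\{1,(e^a-1)^{-1}\}\le4\nu e^{-a}$. Therefore
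$$\EE\Tr T_k^q\le4Dq\int_0^\infty t^{q-1-1/b}\exp\Big(-\frac{kt^{1/b}}{16D}\Big)dt=Ck^{1-qb}.$$

For a bounded self-adjoint $G$, the Cauchy--Schwarz inequality gives $\ip{K_x}{GK_x}^2\le\NN_\infty(t)\ip{K_x}{G(L+t)GK_x}$. The integral of the right side is $\NN_\infty(t)\Tr(G(L+t)GL)$. Taking $t=k^{-b}$ with $G=Q_k$ and with $G=T_k$ yields (\ref{diag}).
\end{proof}

The next proposition shows that enlarging the subsample by any fixed factor removes a proportion of the residual trace.

\begin{proposition}\label{drop}
If $s\to\infty$ and $1<\liminf s'/s\le\limsup s'/s<\infty$, then $\Tr T_s-\Tr T_{s'}\gtrsim_Ps^{1-b}$.
\end{proposition}
\begin{proof}
Fix $\eta>0$. Choose $C_\eta$ such that the event $\{\Tr T_s^q\le C_\eta s^{1-qb},\ 1\le q\le4\}$ has probability at least $1-\eta$. This event is determined by $x_1,\dots,x_s$. On it, for all $s\le k<s'$, monotonicity of the eigenvalues and Proposition \ref{moments} give
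$$\int\Lambda_k\ge cs^{1-2b},\qquad\int\Lambda_k^2\le CC_\eta s^{2-4b},\qquad\int R_k(x,x)\le C_\eta s^{1-b}.$$
By the Paley--Zygmund inequality, the set $\{\Lambda_k\ge cs^{1-2b}/2\}$ has measure at least $2\pi_0$, where $\pi_0>0$ does not depend on $s$ or $k$. By Markov's inequality, $R_k(x,x)\le C_\eta s^{1-b}/\pi_0$ outside a set of measure at most $\pi_0$. Since $P_{k+1}-P_k$ projects onto the span of $Q_kK_{x_{k+1}}$,
$$\Tr T_k-\Tr T_{k+1}=\frac{\Lambda_k(x_{k+1})}{R_k(x_{k+1},x_{k+1})}\qquad(0/0:=0).$$
Given $x_1,\dots,x_k$, this nonnegative increment is thus at least $c\pi_0s^{-b}/(2C_\eta)$ with probability at least $\pi_0$. The number of such steps stochastically dominates a binomial variable with parameters $s'-s$ and $\pi_0$. The latter exceeds $\pi_0(s'-s)/2$ with probability tending to one.
\end{proof}

We now measure the noise that is not resolved by the subsample.

\begin{proposition}\label{noise}
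Let $k\le m$, $u_k=Q_k\xi$ and $\theta_k=k^{-1/2}+(k/m)^{1/2}$. Then
$$\|u_k\|^2=\frac{\sigma^2}m\big(\Tr T_k+O_P(\theta_kk^{1-b})\big),$$
and each of $\|u_k\|_\rho^2$ and $\|u_k\|_n^2$ equals $\frac{\sigma^2}m\big(\Tr T_k^2+O_P(\theta_kk^{1-2b})\big)$.
\end{proposition}
\begin{proof}
For $N\in\{m,n\}$ put $T_{k,N}=Q_kL_NQ_k=\frac1N\sum_{k<i\le N}Q_kK_{x_i}\otimes Q_kK_{x_i}$. Given $x_1,\dots,x_k$, the summands are i.i.d.\ with mean $T_k$. Both the trace and the Hilbert--Schmidt norm of the $i$-th summand equal $R_k(x_i,x_i)$. So the conditional expectation of $\|T_{k,N}-T_k\|_{HS}^2$ is at most $\frac1N\int R_k(x,x)^2+(k/N)^2\Tr T_k^2$. The same bound holds for $(\Tr T_{k,N}-\Tr T_k)^2$, with $(\Tr T_k)^2$ in place of $\Tr T_k^2$. By Proposition \ref{moments},
\begin{equation}\label{HS}
\|T_{k,N}-T_k\|_{HS}=O_P(\theta_kk^{1/2-b}),\qquad \Tr T_{k,N}-\Tr T_k=O_P(\theta_kk^{1-b}).
\end{equation}

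For a symmetric matrix $\mathbf M$ determined by the inputs, the form $\ep^T\mathbf M\ep$ has conditional mean $\sigma^2\Tr\mathbf M$ and conditional variance at most $C\|\mathbf M\|_{HS}^2$. Let $G=Q_kGQ_k$ be self-adjoint and determined by the inputs. It follows that $\ip\xi{G\xi}$ has conditional mean $\frac{\sigma^2}m\Tr(GT_{k,m})$ and conditional standard deviation at most $\frac Cm\|GT_{k,m}\|_{HS}$. The choice $G=Q_k$ gives the first claim. For $G=T_k$ and $G=T_{k,n}$, the trace norm of $GT_{k,m}-T_k^2$ is $O_P(\theta_kk^{1-2b})$ by (\ref{HS}), while $\|T_k^2\|_{HS}=O_P(k^{1/2-2b})$. This gives the other two claims.
\end{proof}

For $s$ satisfying (\ref{large}) we use from now on the notation
$$\delta=\sqrt{s/m},\qquad U=s^{-b}\delta,\qquad\gamma=\Big(\frac{32D\log s}s\Big)^b,\qquad\|h\|_\pm=\|(L+\gamma)^{\pm1/2}h\|.$$
For large $m$ we have $s^{-b}\le\gamma\le\la_0$, $\mu\le1$ and $\NN(\gamma)\le s$. Moreover
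\begin{equation}\label{small}
\omega=o(\delta),\qquad\gamma\omega=o(U),\qquad\gamma m^{-1/2}=o(U).
\end{equation}
By Proposition \ref{count}, $\EE J_k(\gamma)\le2s/(s^2-1)$ for $k\ge s$. So with probability tending to one,
\begin{equation}\label{event}
\tfrac12(L+\gamma)\le L_k+\gamma\le\tfrac32(L+\gamma)\qquad\text{for }k\in\{s,m,n\}.
\end{equation}
This event depends only on the inputs, and we use it without further mention. On it, $\|h\|_\rho$, $\|h\|_m$ and $\|h\|_n$ are at most $2\|h\|_+$. Since $L_sQ_s=0$, we also have $\|T_s\|\le\gamma$, as in \cite[Lemma 6]{Rudi}. Hence every orthogonal projection $\Pi\le Q_s$ satisfies
\begin{equation}\label{proj}
\|(L+t)^{1/2}\Pi\|^2\le2t\quad(t\ge\gamma),\qquad\|\Pi h\|_+\le2\gamma\|h\|_-.
\end{equation}
Finally, $\EE\|\xi\|_-^2=\sigma^2\NN(\gamma)/m$ and $\EE\|\chi\|_-^2\le4\|f_\HH\|_\infty^2\NN(\gamma)/m$, so that
\begin{equation}\label{dual}
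\|\xi\|_-+\|\chi\|_-=O_P(\delta).
\end{equation}

The following estimate is of the type proved in \cite{Rudi,RS}. We include a proof under our assumptions.

\begin{theorem}\label{single}
If $s$ satisfies (\ref{large}), then $\max_{s\le k\le m}\|(L+\la_0)^{1/2}(f^k-f_\HH)\|=O_P(\omega)$.
\end{theorem}
\begin{proof}
Put $A=L_m+B$. The optimality condition of (\ref{scheme}) is
\begin{equation}\label{euler}
\la_0f^k=P_k(\xi+L_mf_\HH-Af^k).
\end{equation}
For $h=f^k-P_kf_\HH$ it gives, together with (\ref{event}),
$$\tfrac12\|(L+\la_0)^{1/2}h\|^2\le\ip{(A+\la_0)h}h=\ip{\xi+L_mQ_kf_\HH-BP_kf_\HH-\la_0f_\HH}h.$$
We have $\EE\|(L+\la_0)^{-1/2}\xi\|^2=\sigma^2\NN(\la_0)/m\le C\omega^2$. Since $\phi(t)^2\le\phi(\la_0)^2(1+t/\la_0)$, we have $\la_0\|(L+\la_0)^{-1/2}f_\HH\|\le\|g_0\|\omega$. Then (\ref{proj}) gives $\|(L+\la_0)^{1/2}Q_kf_\HH\|\le2\|g_0\|\omega$. Also $|\ip{BP_kf_\HH}h|\le\mu\kappa\|f_\HH\|\,\|h\|_n$. So the right side is at most $O_P(\omega)\|(L+\la_0)^{1/2}h\|$, uniformly in $k$. The result follows from $f^k-f_\HH=h-Q_kf_\HH$.
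\end{proof}

The difference of two approximants can be far smaller than $\omega$. The next theorem shows that to first order it involves neither the target function nor the additional penalties.

\begin{theorem}\label{difference}
Let $s=o(m)$ satisfy (\ref{large}), let $s<s'\le m$, and put $w=\la_0(f^{s'}-f^s)$. Then
$$\|w-(u_s-u_{s'})\|_+=o_P(U),\qquad\ell(w)=\frac{\sigma^2}m(\Tr T_s-\Tr T_{s'})+o_P(U\delta).$$
\end{theorem}
\begin{proof}
Put $\Pi=Q_s-Q_{s'}$, so that $\Pi\xi=u_s-u_{s'}$. Put also
$$z=L_m(f_\HH-f^s)-Bf^s,\qquad A'=P_{s'}AP_{s'},\qquad\Phi=A'(A'+\la_0)^{-1}.$$
Subtracting the equations (\ref{euler}) for $s'$ and $s$ gives $(A'+\la_0)(f^{s'}-f^s)=\Pi(\xi+z)$. Thus
\begin{equation}\label{expansion}
w-\Pi\xi=\Pi z-\Phi\Pi z-\Phi\Pi\xi .
\end{equation}
By Theorem \ref{single}, $\|z\|_-\le2\|f_\HH-f^s\|_m+2\mu\|f^s\|_n=O_P(\omega)$. So $\|\Pi z\|_+=O_P(\gamma\omega)$ by (\ref{proj}).

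The range of $\Phi$ lies in $\HH^{s'}$. Hence (\ref{event}) gives, for every $g$,
$$\tfrac12\|\Phi g\|_+^2\le\ip{(A'+\la_0)\Phi g}{\Phi g}=\ip{A'\Phi g}g .$$
Note that $A\le3(L+\gamma)$. For $g=\Pi z$, the right side is therefore at most $3\|\Pi z\|_+^2$. For $g=\Pi\xi$, its expectation given the inputs is
$$\frac{\sigma^2}m\Tr\big(\Phi\,(A')^{1/2}\Pi L_m\Pi(A')^{1/2}\big)\le\frac{\sigma^2}m\|\Pi A\Pi\|^2\Tr\Phi\le\frac{36\sigma^2\gamma^2}m\Tr\Phi .$$
The eigenvalues of $A'$ do not exceed those of $A$, and $A+\la_0\ge\frac12(L+\la_0)$. So
$$\Tr\Phi\le\Tr\big(A(A+\la_0)^{-1}\big)\le2\Tr\big((L_m+L_n)(L+\la_0)^{-1}\big).$$
The last expression has mean $4\NN(\la_0)\le Cm\omega^2$. All three terms of (\ref{expansion}) are thus $O_P(\gamma\omega)$ in the norm $\|\cdot\|_+$, and the first claim follows from (\ref{small}).

For the second claim we write
$$\ell(w)=\|u_s\|^2-\|u_{s'}\|^2+\ip{\Pi\chi}\xi+\ip{\xi+\chi}{w-\Pi\xi}.$$
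The last term is $o_P(U\delta)$ by (\ref{dual}). Given the inputs, $\ip{\Pi\chi}\xi$ is centered with variance $\frac{\sigma^2}m\|\Pi\chi\|_m^2=O_P(\gamma^2\delta^2/m)$, so it is $o_P(U\delta)$ as well. For $s\le k\le m$ we have $\theta_k(s/k)^{b-1}\le s^{-1/2}+(s/m)^{\min\{1/2,\,b-1\}}\to0$. Since $U\delta=s^{1-b}/m$, Proposition \ref{noise} completes the proof.
\end{proof}

By Propositions \ref{moments} and \ref{noise}, it follows that $\|w\|_\rho+\|w\|_n=O_P(U)$ and $\ell(w)=O_P(U\delta)$. If $s'/s\to\infty$, the terms with index $s'$ are negligible. Using $\|h\|\le s^{b/2}\|h\|_+$, we then get
\begin{equation}\label{sep1}
\|w-u_s\|_\rho+\|w-u_s\|_n+s^{-b/2}\|w-u_s\|=o_P(U)
\end{equation}
and
\begin{equation}\label{sep2}
\|w\|_\rho^2\sim\|w\|_n^2\sim\frac{\sigma^2}m\Tr T_s^2\asymp_PU^2,\qquad\ell(w)\sim\|w\|^2\sim\frac{\sigma^2}m\Tr T_s\asymp_PU\delta .
\end{equation}

\section{Lower rates for the aggregation approach}
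In this section, we first find the exact error for two approximants and then treat any number of them.

\begin{theorem}\label{exact}
Let $f_\HH\ne0$, $l=2$, and let $n\ge m$ be arbitrary. Suppose that $s=s_1$ satisfies (\ref{large}) and $s_2/s_1\to\infty$. Then both approximants have error $O_P(\omega)=o_P(\sqrt{s/m})$ in $\|\cdot\|_\rho$, whereas
$$\|f_\zz-f_\HH\|_\rho^2\sim\frac{\sigma^2\DD_s}m\asymp_P\frac sm,\qquad\|f_\zz-f_\HH\|^2\sim\frac{\sigma^2\DD_s}m\,\frac{\Tr T_s}{\Tr T_s^2}\asymp_P\frac{s^{b+1}}m .$$
The weights satisfy $\bar c_2\sim-\bar c_1\sim\la_0\Tr T_s/\Tr T_s^2\asymp_P\la_0s^b\to\infty$.
\end{theorem}
\begin{proof}
The first statement is Theorem \ref{single}. Put $s'=s_2$ and $\hat w=w/\|w\|_n$, and note that $s=o(m)$. Given the inputs, $\ip{f_\HH}{u_s}_n=\ip{Q_sL_nf_\HH}\xi$ is centered. Its variance is $\frac{\sigma^2}m\|Q_sL_nf_\HH\|_m^2\le C\gamma^2/m$, by (\ref{proj}) and $\|L_nf_\HH\|_-\le2\|f_\HH\|_\infty$. So it is $o_P(U)$. With (\ref{sep1}), (\ref{sep2}) and Theorem \ref{single}, this gives $\ip{f^{s'}}{\hat w}_n=o_P(1)$. Hence the Gram matrix of $(f^{s'},\hat w)$ for $\ip\cdot\cdot_n$ converges in probability to the invertible matrix $\operatorname{diag}(\|f_\HH\|_\rho^2,1)$.

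Write $f_\zz-f^{s'}=a_1f^{s'}+a_2\hat w$. By (\ref{normal}),
\begin{equation}\label{shifted}
\ip{f_\zz-f^{s'}}h_n=\ell(h)+\ip{f_\HH-f^{s'}}h_n\qquad(h\in V).
\end{equation}
For $h=f^{s'}$ the right side is $o_P(\delta)$. Indeed, $\ell(f_\HH)=O_P(m^{-1/2})$, $\ell(f^{s'}-f_\HH)=O_P(\delta\omega)$ by (\ref{dual}), and the last term is $O_P(\omega)$. For $h=\hat w$ the right side is $\sigma\sqrt{\DD_s/m}+o_P(\delta)$ by (\ref{sep2}). Therefore $a_1=o_P(\delta)$ and $a_2\sim\sigma\sqrt{\DD_s/m}$. Now
$$f_\zz-f_\HH=a_2\hat w+\big(f^{s'}-f_\HH+a_1f^{s'}\big).$$
The bracket is $o_P(\delta)$ in $\|\cdot\|_\rho$. It is $o_P(s^{b/2}\delta)$ in $\HH$, because $\la_0\ge s^{-b}$. By (\ref{sep2}), $\|\hat w\|_\rho\sim1$ and $\|\hat w\|^2\sim\Tr T_s/\Tr T_s^2\asymp_Ps^b$. This proves both error formulas. The last claim follows from $\bar c_1=-a_2\la_0/\|w\|_n$ and $\bar c_1+\bar c_2=1+a_1$.
\end{proof}

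The minimum in (\ref{claim}) is $O_P(\omega)$. So in Theorem \ref{exact} the remainder is asymptotic to $\sigma\sqrt{\DD_s/m}$, and it is the dominant part of the error. For proportional subsampling it does not even tend to zero.

\begin{theorem}\label{inconsistent}
Let $f_\HH\ne0$ and $\omega(\log m)^b\to0$. For every $0<\eta<1$ there are $c,\vartheta_0>0$ with the following property. For each fixed $\vartheta\in(0,\vartheta_0]$, the approximants of sizes $s_1=\lfloor\vartheta m\rfloor$ and $s_2=m$ have error $O_P(\omega)$, while their aggregated solution satisfies
$$\liminf_{m\to\infty}\operatorname{Prob}\big\{\|f_\zz-f_\HH\|_\rho^2\ge c\vartheta\big\}\ge1-\eta .$$
\end{theorem}
\begin{proof}
The size $s_1$ satisfies (\ref{large}), so Theorem \ref{single} applies. By Proposition \ref{moments} there is $c>0$ such that, for every $k$, $\sigma^2\DD_k\ge2ck$ with probability at least $1-\eta/2$. Suppose that no $\vartheta_0$ works for this $c$. Then there are $\vartheta_j\to0$ and, for each $j$, infinitely many $m$ for which the probability in the statement is below $1-\eta$. Choose among them an increasing sequence $m_j$ with $\vartheta_jm_j\ge j$ and $\omega(\log m_j)^b\le\sqrt{\vartheta_j}/j$. Theorem \ref{exact} applies along this sequence with $s=\lfloor\vartheta_jm_j\rfloor$. It shows that the lower limit of these probabilities is at least $1-\eta/2$, a contradiction.
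\end{proof}

For many approximants we cannot solve the linear system explicitly. We instead test (\ref{normal}) with a single difference $w$. This bounds the empirical norm of the error from below, and the next three propositions allow us to pass to $\|\cdot\|_\rho$.

\begin{proposition}\label{functional}
If $n=O(m)$ and $k<m$, then $|\ell(g)|\le O_P(\sqrt{k/m})\,\|g\|_n$ uniformly over $g\in\HH^k$.
\end{proposition}
\begin{proof}
Let $e=(e_1,\dots,e_d)$, $d\le k$, be a $\|\cdot\|_n$-orthonormal basis of the restriction of $\HH^k$ to the inputs, chosen independently of the order of $x_{k+1},\dots,x_n$. Put $\beta_i=f_\HH(x_i)e(x_i)\in\RR^d$. We have to bound the Euclidean norm of
$$\frac1m\sum_{i\le m}\ep_ie(x_i)+\Big(\frac1m\sum_{i\le m}\beta_i-\frac1n\sum_{i\le n}\beta_i\Big).$$
Since $\sum_{i\le n}|e(x_i)|^2\le nk$, the first vector has mean square at most $\sigma^2nk/m^2$. For the second, condition on $x_1,\dots,x_k$ and on the unordered collection of the other inputs. The labeled ones among the latter form a sample without replacement. So the conditional variance is at most $m^{-2}\sum_i|\beta_i|^2\le\|f_\HH\|_\infty^2nk/m^2$, and the conditional mean is
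$$\Big(\frac1m-\frac1n\Big)\sum_{i\le k}\beta_i-\frac{k(n-m)}{mn(n-k)}\sum_{i>k}\beta_i .$$
Bessel's inequality gives $|\sum_{i\in I}\beta_i|\le\|f_\HH\|_\infty\sqrt{n|I|}$ for every index set $I$. Hence the mean has norm at most $\|f_\HH\|_\infty(\sqrt{nk}+k)/m$.
\end{proof}

\begin{proposition}\label{distance}
Let $n=O(m)$ and let $s=o(m)$ satisfy (\ref{large}). Then with probability tending to one, $\|u_s-g\|_n\ge cU$ for all $g\in\HH^s+\RR f_\HH$.
\end{proposition}
\begin{proof}
Since $\|\cdot\|_n^2\ge\frac mn\|\cdot\|_m^2$, it suffices to treat $\|\cdot\|_m$. The matrix $\mathbf R=(R_s(x_i,x_j)/m)_{i,j\le m}$ has the same nonzero eigenvalues as $T_{s,m}$, and $(u_s(x_i))_{i\le m}=\mathbf R\ep$. Thus $\min_g\|u_s-g\|_m^2=|\Gamma\mathbf R\ep|^2/m$, where $\Gamma$ is an orthogonal projection of corank at most $s+1$ which is determined by the inputs. The conditional mean of this form is $\sigma^2\|\Gamma\mathbf R\|_{HS}^2/m$. By the Eckart--Young theorem, $\|\Gamma\mathbf R\|_{HS}$ is at least the Hilbert--Schmidt distance from $T_{s,m}$ to the operators of rank at most $s+1$. Using (\ref{HS}), we obtain
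$$\|\Gamma\mathbf R\|_{HS}\ge\Big(\sum_{j>2s+1}t_j^2\Big)^{1/2}-\|T_{s,m}-T_s\|_{HS}\ge(c-o_P(1))s^{1/2-b}.$$
The conditional standard deviation is at most $\frac Cm\|\mathbf R\|\,\|\mathbf R\|_{HS}$. This is $o_P(U^2)$, because $\|\mathbf R\|_{HS}=O_P(s^{1/2-b})$ and $\|\mathbf R\|\le\gamma+\|T_{s,m}-T_s\|_{HS}=o_P(s^{1/2-b})$. Chebyshev's inequality completes the proof.
\end{proof}

Our assumptions do not provide an equivalence of $\|\cdot\|_n$ and $\|\cdot\|_\rho$ on the Nystr\"om spaces. The following weaker statement is enough.

\begin{proposition}\label{transfer}
Let $s=o(m)$ satisfy (\ref{large}) and let $s\le k\le k'=O(s)$. Then, uniformly over $g\in\HH^{k'}+\RR f_\HH$,
$$|\ip g{u_k}_n-\ip g{u_k}_\rho|\le o_P(U)\,(\|g\|_n+\|g\|_\rho).$$
\end{proposition}
\begin{proof}
Write $R=R_k$. We have $u_k=\frac1m\sum_{k<j\le m}\ep_jR(\cdot,x_j)$. Let $u$ be the part of this sum with $j>k'$. Given $x_1,\dots,x_k$ and for $i,j>k$, the mean of $R(x_i,x_j)^2$ is $\Tr T_k^2=O_P(s^{1-2b})$ if $i\ne j$. It is $O_P(s^{2-2b})$ if $i=j$, by (\ref{diag}). Taking conditional expectations, we get
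$$\|u_k-u\|_\rho^2+\|u_k-u\|_n^2+\frac1n\sum_{i\le k'}u(x_i)^2=O_P(U^2s/m).$$
By the Cauchy--Schwarz inequality, it remains to compare $\frac1n\sum_{i>k'}g(x_i)u(x_i)$ with $\int gu$.

From now on, expectations are conditional on $x_1,\dots,x_{k'}$. Let $e=(e_1,\dots,e_d)$, $d\le k'+1$, be a $\|\cdot\|_\rho$-orthonormal basis of $\HH^{k'}+\RR f_\HH$. Put $\tau=\sqrt{m/s}$ and $\Omega=\{x:|e(x)|^2\le\tau d\}$. Then $\rho_X(\Omega^c)\le1/\tau$, so $\int_{\Omega^c}\Lambda_k=O_P(\tau^{-1/2}s^{1-2b})$ by (\ref{diag}). Hence
$$\EE\Big[\int_{\Omega^c}u^2+\frac1n\sum_{i>k'}\mathbf 1_{\Omega^c}(x_i)u(x_i)^2\Big]\le\frac{\sigma^2}m\Big(2\int_{\Omega^c}\Lambda_k+\frac1m\int R(x,x)^2\Big)=o_P(U^2).$$
So the contribution of $\Omega^c$ is at most $o_P(U)(\|g\|_n+\|g\|_\rho)$.

Put $\psi(x,t)=\mathbf 1_\Omega(x)R(x,t)e(x)$ and $\bar\psi(t)=\int\psi(x,t)d\rho_X(x)$. The contribution of $\Omega$ is at most $\|g\|_\rho|\Delta|$, where $\Delta=\frac1m\sum_{k'<j\le m}\ep_j\Delta_j$ and
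\begin{align*}
\Delta_j&=\frac1n\sum_{i>k'}\psi(x_i,x_j)-\bar\psi(x_j)\\
&=\frac1n\sum_{i>k',\,i\ne j}\big(\psi(x_i,x_j)-\bar\psi(x_j)\big)+\frac{\psi(x_j,x_j)}n-\frac{k'+1}n\,\bar\psi(x_j).
\end{align*}
Given $x_j$, the terms of the last sum are independent and centered. Also $|\psi(x,t)|^2\le\tau d\,R(x,t)^2$, and $|\bar\psi(t)|^2\le\Lambda_k(t)$ by Bessel's inequality. Thus
$$\EE|\Delta_j|^2\le3\Big(\frac{\tau d}n\Tr T_k^2+\frac{\tau d}{n^2}\int R(x,x)^2+\frac{(k'+1)^2}{n^2}\Tr T_k^2\Big)=O_P\Big(\frac{\tau s}m\,s^{1-2b}\Big).$$
Since $\tau s/m\to0$, we conclude that $\EE|\Delta|^2\le\frac{\sigma^2}m\max_j\EE|\Delta_j|^2=o_P(U^2)$.
\end{proof}

\begin{theorem}\label{general}
Let $n=O(m)$ and let $l\ge2$ be arbitrary. Suppose that $s$ is one of the sizes $s_1<\dots<s_l$, that $s=o(m)$, and that $s$ satisfies (\ref{large}).
\begin{enumerate}
\item[(i)] If $s=s_{l-1}$ and $s_l/s\to\infty$, then $\|f_\zz-f_\HH\|_\rho^2\ge(1-o_P(1))\,\sigma^2\DD_s/m$.
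\item[(ii)] If $1<\liminf s_l/s\le\limsup s_l/s<\infty$, then $\|f_\zz-f_\HH\|_\rho^2\gtrsim_Ps/m$.
\end{enumerate}
In both cases $\|f_\zz-f_\HH\|_n^2\asymp_Ps/m$. In particular, if $s=s_{l-1}$ and $\liminf s_l/s_{l-1}>1$, then
$$\|f_\zz-f_\HH\|_\rho-\min_{c\in\RR^l}\Big\|\sum_{i=1}^lc_if^{s_i}-f_\HH\Big\|_\rho\gtrsim_P\sqrt{\frac{s_{l-1}}m}.$$
\end{theorem}
\begin{proof}
Put $s'=s_l$, $v=f_\zz-f_\HH$ and $w=\la_0(f^{s'}-f^s)\in V$. We have $\ell(w)\gtrsim_PU\delta$. This follows from (\ref{sep2}) in case (i), and from Theorem \ref{difference} with Proposition \ref{drop} in case (ii). Since $\ell(w)=\ip vw_n$ and $\|w\|_n=O_P(U)$, we get $\|v\|_n\gtrsim_P\delta$.

Next we show that $|\ell(h)|\le O_P(\delta)\|h\|_n$ uniformly over $h\in V$. In case (ii) this is Proposition \ref{functional} with $k=s'$. In case (i), Proposition \ref{distance} and (\ref{sep1}) give
\begin{equation}\label{split}
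|a|U+\|g\|_n\le O_P(1)\,\|g+aw\|_n\qquad\text{uniformly over }a\in\RR,\ g\in\HH^s+\RR f_\HH .
\end{equation}
As $V\subset\HH^s+\RR w$, the bound follows from Proposition \ref{functional} with $k=s$ and from $\ell(w)=O_P(U\delta)$. We now take $h=f_\zz-f^{s'}$ in (\ref{shifted}), which holds for every $l$. With Theorem \ref{single}, this yields $\|v\|_n=O_P(\delta)$ in both cases.

In case (ii), $v$ belongs to $\HH^{s'}+\RR f_\HH$. We apply Theorem \ref{difference}, and then Proposition \ref{transfer} with $k'=s'$ and $k\in\{s,s'\}$:
$$\ell(w)=\ip v{u_s-u_{s'}}_n+o_P(U\delta)=\ip v{u_s-u_{s'}}_\rho+o_P(U)(\delta+\|v\|_\rho).$$
Since $\|u_s-u_{s'}\|_\rho=O_P(U)$, we obtain $\|v\|_\rho\gtrsim_P\delta$.

In case (i), write $v=g+aw$ with $g\in\HH^s+\RR f_\HH$. By (\ref{split}), $|a|U+\|g\|_n=O_P(\delta)$, and so $\|g\|_\rho\le\|v\|_\rho+O_P(\delta)$. We use (\ref{sep1}), Proposition \ref{noise}, and Proposition \ref{transfer} with $k=k'=s$:
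\begin{align*}
\ell(w)&=\ip g{u_s}_n+a\|u_s\|_n^2+o_P(U\delta)\\
&=\ip g{u_s}_\rho+a\|u_s\|_\rho^2+o_P(U)(\delta+\|v\|_\rho)\\
&=\ip v{u_s}_\rho+o_P(U)(\delta+\|v\|_\rho).
\end{align*}
By the Cauchy--Schwarz inequality and (\ref{sep2}),
$$\|v\|_\rho\ge\frac{\ell(w)-o_P(U\delta)}{\|u_s\|_\rho+o_P(U)}\sim\sigma\sqrt{\DD_s/m}.$$

For the last statement, every subsequence has a further subsequence along which (i) or (ii) applies. So $\|v\|_\rho\gtrsim_P\delta$. The minimum is $O_P(\omega)=o_P(\delta)$ by Theorem \ref{single}.
\end{proof}

Theorem \ref{exact} shows that the constant in (i) cannot be improved. Part (ii) covers geometric and arithmetic grids of sizes. For $l>2$ we have proved the matching upper bound only in the empirical norm.

\begin{remark}
The threshold (\ref{large}) is sharp in the empirical norm up to its logarithmic factor. The upper bound in case (i) used only that $f^{s_l}\in V\subset\HH^s+\RR f^{s_l}$. So it holds for every $s\ge s_{l-1}$ which satisfies (\ref{large}) and $s_l/s\to\infty$, whether or not $s$ is one of the sizes. Take $s=\lceil m\omega^2(\log m)^{2b+1}\rceil$. If $n=O(m)$, $s_{l-1}\le s$ and $s_l/s\to\infty$, then $\|f_\zz-f_\HH\|_n=O_P(\omega(\log m)^{b+1/2})$. Thus one oversized subsample is nearly harmless in this norm, and the loss is caused by the second.
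\end{remark}

\begin{remark}
Let $\phi(t)=t^r$, with the parameter choice of \cite{RS}. The subsampling condition which \cite{RS} adopts from \cite{Kriukova} reads $\|T_s\|\le m^{-1/(2r+1)}$. Since $\|T_s\|\ge t_{s+1}$, it forces $s\ge cm^{1/(2br+b)}$, whereas $m\omega^2\asymp m^{1/(2br+b+1)}$. Suppose that $s_{l-1}=o(m)$ meets this condition, that $\liminf s_l/s_{l-1}>1$, and that $n=O(m)$. Then Theorem \ref{general} shows that the aggregated solution misses the minimax rate by a power of $m$.
\end{remark}

\section{Explicit realization}
We take $X=[0,1]$ with the uniform distribution and the Brownian kernel $K(x,t)=\min\{x,t\}$. The eigenvalues are $t_j=\pi^{-2}(j-\frac12)^{-2}$, with eigenfunctions $\sqrt2\sin((j-\frac12)\pi x)$. So Assumption \ref{decay} holds with $b=2$.

\begin{theorem}\label{brownian}
For the Brownian kernel, under the assumptions of Theorem \ref{exact},
$$\|f_\zz-f_\HH\|_\rho^2\sim\frac5{12}\,\frac{\sigma^2s_1}m,\qquad\|f_\zz-f_\HH\|^2\sim\frac{25}{48}\,\frac{\sigma^2s_1^3}m,\qquad\bar c_2\sim-\bar c_1\sim\frac54\,\la_0s_1^2 .$$
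\end{theorem}
\begin{proof}
Put $s=s_1$. The points $x_1,\dots,x_s$ cut $[0,1]$ into intervals of lengths $h_1,\dots,h_{s+1}$, from left to right. The kernel $R_s$ is the covariance of Brownian motion conditioned on its values at these points. It vanishes between different intervals. It is the covariance of a Brownian bridge on each of the first $s$ intervals, and of a Brownian motion on the last one. Integration gives
$$\Tr T_s=\sum_{i\le s}\frac{h_i^2}6+\frac{h_{s+1}^2}2,\qquad\Tr T_s^2=\sum_{i\le s}\frac{h_i^4}{90}+\frac{h_{s+1}^4}6 .$$
The vector $(h_i)$ has the law of $(E_i/\sum_jE_j)$ for independent standard exponential variables $E_i$. By the law of large numbers $\sum_{i\le s}h_i^q\sim q!\,s^{1-q}$, while $h_{s+1}=O_P(1/s)$. Hence $\Tr T_s\sim1/(3s)$ and $\Tr T_s^2\sim4/(15s^3)$. It follows that $\DD_s\sim5s/12$ and $\Tr T_s/\Tr T_s^2\sim5s^2/4$. We insert these in Theorem \ref{exact}.
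\end{proof}

For a concrete counterexample to (\ref{claim}), let $f_\HH(x)=\sin(\pi x/2)$, which satisfies the source condition with $\phi(t)=\sqrt t$. Let $\ep_i=\pm\sigma$ with equal probability, independently of $x_i$. We use the parameters $\la_0=m^{-2/5}$ and $\la_1=m^{-4/5}$ prescribed in \cite{RS}, with the graph Laplacian penalty of Section 2 and any $n\ge m$. The noise is bounded, and $\la_0\ge8\kappa^2m^{-1/2}\log(4/\eta)$ for large $m$. So the hypotheses of \cite[Theorem 4.1]{RS} hold. Table \ref{example} lists the errors given by Theorems \ref{single} and \ref{brownian} for $s_1=\lfloor m^{1/2}\rfloor$ and $s_2=\lfloor m^{2/3}\rfloor$. Both approximants attain the minimax rates in both norms. Their aggregated solution converges more slowly in $\|\cdot\|_\rho$ and diverges in $\HH$.

\begin{table}[h!]
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|}
\hline
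Estimators&Error in $\|\cdot\|_\rho$&Error in $\HH$\\ \hline
$f^{s_1}$ and $f^{s_2}$&$O_P(m^{-2/5})$&$O_P(m^{-1/5})$\\ \hline
$f_\zz$&$\sim\sqrt{5/12}\;\sigma m^{-1/4}$&$\sim\sqrt{25/48}\;\sigma m^{1/4}$\\ \hline
\end{tabular}
\end{center}
\caption{Errors of two optimal Nystr\"om approximants and of their aggregated solution}\label{example}
\end{table}

\end{document}
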